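# How Many Signs of the Advantage Function Are Needed to Learn a Deterministic Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous Actor Critic Learning Automaton (CACLA) trains a deterministic policy from one bit per action: the sign of the advantage under isotropic Gaussian exploration. We determine how many such bits are needed in one-step problems with an exact critic, concave Lipschitz rewards, $m$-dimensional actions, and a $d$-parameter linear class that contains an optimal policy. Let $k=\min(m,d)$.

With projection and averaging, CACLA reaches loss $\varepsilon$ after $O\big(k\varepsilon^{-4}/\log^3(1/\varepsilon)\big)$ samples. For small $\varepsilon$, we prove a matching lower bound, logarithm included, for every on-policy learner whose only feedback is the sign. It requires $m\gtrsim\log^3(1/\varepsilon)$ if the exploration scale is constant, and $m\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$ if the scale is adaptive. The hard problems have action directions that are explored but that the policy class cannot move. For adaptive scales and any $m\gtrsim\log(1/\varepsilon)$, the optimal rate is $k\varepsilon^{-2}\min(m,\varepsilon^{-2})$ up to logarithms.

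In contrast, Continuous Actor Critic (CAC), which keeps the magnitude of positive advantages, needs only $O(k\varepsilon^{-2})$ samples. When the class contains no optimal policy, its worst-case approximation factor is exactly two.

## 1 Introduction

Actor-critic methods for continuous control usually move the policy along an estimated gradient of its performance [Silver et al., 2014]. CACLA [van Hasselt and Wiering, 2007] uses much less information. It moves the policy toward an exploratory action if that action did better than the critic expected, and otherwise does nothing. Its variant CAC also multiplies the step by the size of the improvement.

Zimmer and Weng [2019] related both updates to the stochastic policy gradient and built a trust region algorithm on CAC. They anticipated that CACLA would lose data efficiency as the action dimension grows. They also pointed out that these updates weight states differently from the policy gradient, so that even linear policies come with no convergence guarantee. Their analysis does not quantify either limitation, nor does it say whether a better use of the sign could remove it.

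The closest quantitative results come from derivative-free optimization. With two function values per round, the optimal rate for Lipschitz stochastic convex problems in dimension $k$ is $k/\varepsilon^2$ [Duchi et al., 2015; Shamir, 2017]. Optimization from pairwise comparisons has been studied by Jamieson et al. [2012], Saha et al. [2021], and Scheinberg and Xiong [2026]. Chayti et al. [2026] and Chen et al. [2026] give lower bounds for noisy comparisons. The former hide a weak slope and bound the information in each bit, as we do. In these works two points are compared, whereas the sign of the advantage compares one point with the *mean* reward of the exploratory policy. To our knowledge, the sample complexity of this feedback was unknown, as was that of CACLA.

We work with one-step problems, concave Lipschitz rewards, linear policies and an exact critic. We first prove that CACLA converges at rate $k\varepsilon^{-4}/\log^3(1/\varepsilon)$ when the class contains an optimal policy. We then construct problems with noiseless rewards on which no on-policy use of the sign does better, once the action dimension is large enough. Next, we show that either a median critic or the CAC update restores the rate $k/\varepsilon^2$, and we find the exact approximation factor of CAC. Lastly, we determine up to logarithms how much can be gained by varying the exploration scale.

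## 2 Background

We consider Markov decision processes of horizon one, the setting in which Zimmer and Weng [2019, Appendix B.1] examine the effect of the action dimension. Since an episode may end after one step, our lower bounds also apply to any class of multi-step problems that contains these.

A state $s$ is drawn from a distribution $T_0$ with full support on a finite set $\mathcal S$ of unrestricted size. Actions lie in $\mathbb R^m$. For each $s$, the reward $R(s,\cdot)$ is deterministic, concave and 1-Lipschitz, and it attains its maximum. The deterministic policies are
$$\mu_\theta(s)=F(s)\theta,\qquad \theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le1\},$$
where $F(s)$ is an $m\times d$ matrix of operator norm at most 1. The learner knows $\mathcal S$, $T_0$ and $F$, but not $R$. The loss of a policy is the convex function
$$\ell(\theta)=\mathbb E_{s\sim T_0}\big[\max_aR(s,a)-R(s,\mu_\theta(s))\big].$$
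A problem is *realizable* if $\ell(\theta^*)=0$ for some $\theta^*\in\Theta$.

The exploratory policy is $\pi_{\theta,\sigma}(\cdot|s)=\mathcal N(\mu_\theta(s),\sigma^2I)$. Its value and advantage functions are
$$V^\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}R(s,a),\qquad A^\pi(s,a)=R(s,a)-V^\pi(s).$$
The critic is exact, so the temporal difference error equals the advantage. We do not count samples spent on the critic.

Throughout, $k=\min(m,d)$, $0<\varepsilon\le1/e$ and $\Lambda=\log(1/\varepsilon)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $u_+=\max(u,0)$ and $u_-=(-u)_+$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Algorithms

In round $t=1,\dots,n$, a new state $s_t\sim T_0$ is drawn and the action $a_t=\mu_{\theta_t}(s_t)+\sigma_t\xi_t$ is played, with a fresh $\xi_t\sim\mathcal N(0,I_m)$. Let $A_t$ be its advantage under $\pi_{\theta_t,\sigma_t}$.

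### 3.1 CACLA and CAC

Both algorithms start from $\theta_1=0$, iterate
$$\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t+\alpha g_t),\tag{1}$$
and return $\bar\theta=\frac1n\sum_{t=1}^n\theta_t$. Their directions are
$$g_t^{\rm CACLA}=\mathbf 1\{A_t>0\}\,F(s_t)^\top\xi_t,\qquad g_t^{\rm CAC}=\frac{(A_t)_+}{\sigma_t}\,F(s_t)^\top\xi_t .$$
These are the updates of van Hasselt and Wiering [2007] with a rescaled learning rate. We have added only the projection and the averaging.

### 3.2 Sign Learners

A *sign learner* is any possibly randomized procedure of the following form. In each round it sees $s_t$, chooses $\theta_t\in\Theta$ and $\sigma_t>0$, and then observes only $a_t$ and $\operatorname{sign}(A_t)$. After $n$ rounds it outputs some $\hat\theta\in\Theta$. Its memory and computation are unlimited, and it may learn from negative signs as well as positive ones. CACLA is a sign learner, while CAC is not.

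Let $n_{\rm free}(\varepsilon,m,d)$ be the least $n$ for which some sign learner has $\mathbb E\,\ell(\hat\theta)\le\varepsilon$ on every realizable problem. Define $n_{\rm const}$ in the same way for learners that use one deterministic scale $\sigma_t=\sigma$, which they choose in advance.

Realizability cannot be dropped here. Take $m=d=1$, $F=1$, and two equally likely states with rewards $-c_1|a-1|$ and $-c_2|a+1|$. The signs are the same for $(c_1,c_2)=(1,\eta)$ and $(\eta,1)$, where $0<\eta<1$. In both problems the best loss is $\eta$, but the two losses of any $\theta$ add up to $1+\eta$. Hence no sign learner has a finite approximation factor.

## 4 Discussions

We now bound the sample complexity of CACLA, show that the bound is optimal among sign learners, and compare it with that of CAC.

### 4.1 CACLA

Fix a state $s$, a parameter $\theta$ and a scale $\sigma$. Let $f=R(s,\cdot)$ and $x=\mu_\theta(s)$, and let $x^*$ maximize $f$. Set
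$$\Delta=f(x^*)-f(x),\quad V=\mathbb Ef(x+\sigma\xi),\quad A=f(x+\sigma\xi)-V,\quad G=\mathbb E[\mathbf 1\{A>0\}\xi].$$
Thus $G$ is the mean direction of CACLA in the action space. If $f$ is constant, then $G=0$ and $\Delta=0$. Otherwise, a theorem of Kwapień [1994] shows that at least half of the actions are accepted:
$$\mathbb P(A>0)=\Phi(z)\quad\text{for some }z\in[0,\infty).$$

**Lemma 4.1.** *If $f$ is not constant, then $\langle G,x^*-x\rangle\ge\varphi(z)\Delta-\sigma\sqrt m$.*

The proof is in Appendix A.2. The guaranteed progress is small when $z$ is large, that is, when almost every action is accepted. The next lemma limits how large $z$ can be at a suboptimal action.

**Lemma 4.2.** *If $\Delta>\sigma\sqrt m$, then*
$$\varphi(z)\ge\frac{z^3(\Delta-\sigma\sqrt m)}{2(\sigma z+\|x^*-x\|)}.$$

This is also proved in Appendix A.2. Together, the two lemmas give a global guarantee.

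**Theorem 4.3.** *On every realizable problem, CACLA with a constant scale $\sigma\le\varepsilon^2/(100\sqrt m)$ and $\alpha=1/\sqrt{kn}$ has $\mathbb E\,\ell(\bar\theta)\le\varepsilon$ whenever*
$$n\ge\frac{10^4\,k}{\varepsilon^4\Lambda^3}.$$

See Appendix A.3.

### 4.2 Limits of the Sign

Our main result is that this rate is a property of the feedback itself.

**Theorem 4.4.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $d\ge1$:*

*(a) if $m\ge C\Lambda^3$, then $\displaystyle n_{\rm const}\ge\frac{c\,k}{\varepsilon^4\Lambda^3}$;*

*(b) if $m\ge C\Lambda$, then $\displaystyle n_{\rm free}\ge\frac{c\,k}{\varepsilon^2\Lambda^3(\varepsilon^2+\Lambda/m)}$.*

The proof is in Appendix A.4. Combining it with Theorem 4.3 gives the exact order.

**Corollary 4.5.** *For sufficiently small $\varepsilon$, the order*
$$\Theta\!\left(\frac{\min(m,d)}{\varepsilon^4\log^3(1/\varepsilon)}\right)$$
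*is that of $n_{\rm const}$ when $m\ge C\Lambda^3$, and that of $n_{\rm free}$ when $m\ge\Lambda/\varepsilon^2$. CACLA attains it in both cases.*

Informally, the construction works as follows. The reward has a slope of order $\varepsilon$ toward the optimum and, in another direction, a steep wall that exploration rarely hits. These rare hits pull the mean $V$ below almost all other outcomes. The sign then mostly reports whether the wall was hit, and the slope changes its distribution by only about $\varepsilon^2\Lambda^{3/2}$. Other states produce negative signs that carry no information, and the learner cannot tell the two kinds apart. Each sample therefore carries about $\varepsilon^4\Lambda^3$ units of information.

The walls lie in directions that isotropic exploration visits but that the policy class cannot move. We do not claim the bound for learners that choose their exploration covariance, or for the subclass with $F(s)=I$. In case (a), the extra coordinates can also be read as a Gaussian disturbance of size $\sigma$ in the environment. The action is then fully controlled, and the observed bit is the sign of a noisy temporal difference error.

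The difficulty comes from comparing with the mean. Evolution strategies commonly use quantile thresholds instead [Akimoto and Ollivier, 2013], and here this changes the exponent.

**Proposition 4.6.** *Replace $V^\pi(s)$ in CACLA by the median of $R(s,a)$ under $a\sim\pi(\cdot|s)$. On every realizable problem, with $\sigma\le\varepsilon/(4\sqrt m)$ and $\alpha=1/\sqrt{kn}$, we have $\mathbb E\,\ell(\bar\theta)\le\varepsilon$ whenever $n\ge101k/\varepsilon^2$.*

See Appendix A.3.

### 4.3 CAC

Keeping the magnitude of the positive advantages also restores the faster rate. It gives a guarantee without realizability as well.

**Theorem 4.7.** *On every problem, realizable or not, CAC with a constant scale $\sigma$ and $\alpha=1/(2\sqrt{kn})$ satisfies*
$$\mathbb E\,\ell(\bar\theta)\le2\min_\Theta\ell+4\sigma\sqrt m+4\sqrt{k/n}.$$
*The factor 2 is optimal. For every $r<2$ and every sufficiently small $\sigma$, there is a two-state problem with $m=2$ and $d=1$ on which $\lim_n\mathbb E\,\ell(\bar\theta)\ge r\min_\Theta\ell$. In these problems $\min_\Theta\ell$ is positive and independent of $\sigma$.*

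The proof is in Appendix A.5. Zimmer and Weng [2019, Lemma 4.1] describe CAC, for vanishing exploration, as the deterministic policy gradient scaled by coefficients in $[0,1]$. In our analysis the weight of a state is its acceptance probability. For nonconstant concave rewards it lies in $[1/2,1]$ at every $\sigma$, and a wall brings it arbitrarily close to 1. This accounts for the factor 2.

On realizable problems, CAC with $\sigma\le\varepsilon/(8\sqrt m)$ reaches loss $\varepsilon$ once $n\ge64k/\varepsilon^2$. In the regimes of Corollary 4.5, every sign learner needs at least $c/(\varepsilon^2\Lambda^3)$ times as many samples in the worst case. This supports Zimmer and Weng's choice of CAC over CACLA.

## 5 Extension to Random Exploration Scales

Theorem 4.4(b) leaves room for improvement when $m$ is much smaller than $\varepsilon^{-2}$. We now show that CACLA achieves this improvement if its scale is drawn from a geometric grid. Golovin et al. [2020] use such grids in random search. Define
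$$\rho=20\sqrt{\log(m/\varepsilon)},\qquad N=2\big\lceil\log_2(12\sqrt m/\varepsilon)\big\rceil,$$
$$w_0=\frac1{4000\rho^3\sqrt m},\qquad\sigma^{(j)}=\frac{w_0\,\varepsilon}{4\sqrt m}\,\rho^{-j}\quad(j=0,\dots,N).$$
In the notation of Section 4.1, let $z_j$ be the value of $z$ at scale $\sigma^{(j)}$.

**Lemma 5.1.** *If $\Delta\ge\varepsilon/2$ and $\|x^*-x\|\le2$, then $\frac1N\sum_{j=1}^N\varphi(z_j)\ge w_0$.*

Thus a concave reward can make rejections very rare at some scales, but not at most of them.

**Theorem 5.2.** *Run CACLA with $\alpha=1/\sqrt{kn}$, drawing each $\sigma_t$ independently and uniformly from $\{\sigma^{(1)},\dots,\sigma^{(N)}\}$. On every realizable problem, $\mathbb E\,\ell(\bar\theta)\le\varepsilon$ whenever $n\ge Ckm\varepsilon^{-2}\log^3(m/\varepsilon)$. Consequently, for $\varepsilon\le\varepsilon_0$ and $m\ge C\Lambda$, the complexity $n_{\rm free}$ equals*
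$$\frac k{\varepsilon^2}\min\Big(m,\frac1{\varepsilon^2}\Big)$$
*up to factors polynomial in $\Lambda$.*

Both statements are proved in Appendix A.6. The grid contains very small scales, so this result relies strongly on the exactness of the rewards and of the critic.

## 6 Conclusion

For realizable one-step problems with concave Lipschitz rewards and an exact critic, we determined the sample complexity of on-policy learning from the sign of the advantage. With constant isotropic exploration and an action dimension of order at least $\log^3(1/\varepsilon)$, CACLA is optimal up to a constant factor. Its slow rate comes from the feedback. A median critic or the magnitudes used by CAC give the rate $k/\varepsilon^2$, and random exploration scales help in low dimension.

Our upper bounds do not cover learned critics or longer horizons. Extending them to those settings remains open.

## References

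- Y. Akimoto and Y. Ollivier. Objective improvement in information-geometric optimization. *FOGA*, 2013.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.
- Q. Chen, K. Scheinberg, and Z. Xiong. First-order information from noisy comparison oracles. arXiv:2611.29941, 2026.
- T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2006.
- J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.
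- A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.
- D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, and Q. Zhang. Gradientless descent: High-dimensional zeroth-order optimization. *ICLR*, 2020.
- K. Jamieson, R. Nowak, and B. Recht. Query complexity of derivative-free optimization. *NeurIPS*, 2012.
- J. Kuelbs and W. Li. Some shift inequalities for Gaussian measures. In *High Dimensional Probability*, 1998.
- S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, 1994.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- A. Saha, T. Koren, and Y. Mansour. Dueling convex optimization. *ICML*, 2021.
- K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.
- O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.
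- D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra, and M. Riedmiller. Deterministic policy gradient algorithms. *ICML*, 2014.
- P. Valettas. On the tightness of Gaussian concentration for convex functions. *J. Anal. Math.*, 2019.
- H. van Hasselt and M. Wiering. Reinforcement learning in continuous action spaces. *ADPRL*, 2007.
- M. Zimmer and P. Weng. Exploiting the sign of the advantage function to learn deterministic policies in continuous domains. *IJCAI*, 2019. arXiv:1906.04556.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs

### A.1 Standard results

Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^m$, let $\xi\sim\Gamma$, and let $Z\sim\mathcal N(0,1)$. Write $\Psi(K)=\Phi^{-1}(\Gamma(K))$, and let $B(v,r)$ be the open ball with center $v$ and radius $r$.

**(G1)** For Borel $K$ and $r>0$, $\Psi(K+B(0,r))\ge\Psi(K)+r$ [Borell, 1975].

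**(G2)** For nonempty open convex $K,K'$ and $\tau\in(0,1)$, $\Psi((1-\tau)K+\tau K')\ge(1-\tau)\Psi(K)+\tau\Psi(K')$ [Ehrhard, 1983].

**(G3)** For Borel $K$, $\Psi(K+v)\ge\Psi(K)-\|v\|$ [Kuelbs and Li, 1998].

**(G4)** If $h$ is convex and Lipschitz, then $\mathbb P(h(\xi)\le\mathbb Eh(\xi))\ge1/2$ [Kwapień, 1994]. In particular, $\Psi(B(0,\sqrt m))\ge0$. A level set of $h$ above its infimum is the boundary of a convex set, so it has measure zero. Hence, for nonconstant $f$, we have $\mathbb P(A=0)=0$ and $\mathbb P(A>0)\in[1/2,1)$.

**(G5)** If $u(\xi)$ is centered and $L$-Lipschitz, then $\mathbb Eu^2\le L^2$ and $\mathbb P(|u|\ge r)\le2e^{-r^2/(2L^2)}$ [Boucheron et al., 2013]. The Gaussian Poincaré inequality applied to $u^2$ also gives $\mathbb Eu^4\le5L^4$.

**(G6)** For $r>0$, $\mathbb P\big(|\|\xi\|^2-m|\ge2\sqrt{mr}+2r\big)\le2e^{-r}$ [Laurent and Massart, 2000].

**(G7)** A coordinate $\omega$ of a uniform unit vector in $\mathbb R^q$, $q\ge4$, has density $\psi(r)=C_q(1-r^2)_+^{(q-3)/2}$ with $C_q\le\sqrt q$. It satisfies $\mathbb E\omega^2=1/q$ and $\mathbb E\omega^4\le3/q^2$. For $r\ge0$, $\mathbb P(\omega>r)\le e^{-qr^2/2}$ [Ball, 1997].

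We also use the regret bound of Zinkevich [2003]. If $\mathbb E\|g_t\|^2\le D$ and $\alpha=1/\sqrt{Dn}$ in (1), then telescoping $\|\theta_t-\theta'\|^2$ gives, for each $\theta'\in\Theta$,
$$\frac1n\sum_{t=1}^n\mathbb E\langle g_t,\theta'-\theta_t\rangle\le\frac1{2\alpha n}+\frac{\alpha D}2=\sqrt{D/n}.\tag{2}$$

### A.2 Progress of CACLA in a given state

Let $K=\{\xi:f(x+\sigma\xi)>V\}$, an open convex set with $\Psi(K)=z$. Let $v=(x^*-x)/\sigma$. Jensen's inequality gives $V\le f(x)$.

**Proof of Lemma 4.1.** Put $r=(f(x^*)-V)/\sigma\ge\Delta/\sigma$. Since $f$ is 1-Lipschitz, $B(v,r)\subset K$. By convexity, for $\tau\in(0,1)$,
$$K-\tau v\supset(1-\tau)K+B(0,\tau r).$$
By (G1), $\Psi(K-\tau v)\ge\Psi((1-\tau)K)+\tau r$, with equality at $\tau=0$. Differentiating the Gaussian density under the integral gives
$$\frac d{d\tau}\Gamma(K-\tau v)\Big|_{0}=\langle G,v\rangle,\qquad\frac d{d\tau}\Gamma((1-\tau)K)\Big|_0=\int_K(\|\xi\|^2-m)\,d\Gamma .$$
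The last integral is at least $-\frac12\mathbb E|\|\xi\|^2-m|\ge-\sqrt m$. Comparing right derivatives at 0 and multiplying by $\varphi(z)$, we obtain $\langle G,v\rangle\ge\varphi(z)r-\sqrt m$. Multiply by $\sigma$. ∎

This proof works for any threshold $V\le f(x)$ such that $0<\Gamma(K)<1$.

**Proof of Lemma 4.2.** We may assume $z>0$. We bound the two sides of the identity $\mathbb EA_-=\mathbb EA_+$.

For $r>0$, the set $\{A>-r\}$ contains $K+B(0,r/\sigma)$. Using (G1), and then $\Phi(-r)\le\varphi(r)/r$ twice,
$$\mathbb EA_-\le\sigma\int_z^\infty\Phi(-r)\,dr\le\frac{\sigma\varphi(z)}{z^2}.$$

Next let $\tau=z/(z+\|v\|)$ and $K'=(1-\tau)K+\tau B(v,\sqrt m)$. On $B(v,\sqrt m)$ we have $f(x+\sigma\xi)\ge f(x^*)-\sigma\sqrt m$. Concavity therefore gives $A\ge\tau(\Delta-\sigma\sqrt m)$ on $K'$. By (G2), (G3) and (G4),
$$\Psi(K')\ge(1-\tau)z-\tau\|v\|=0.$$
Hence $\mathbb EA_+\ge\frac12\tau(\Delta-\sigma\sqrt m)$. Substituting $\tau=\sigma z/(\sigma z+\|x^*-x\|)$ completes the proof. ∎

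### A.3 Convergence of CACLA

In a realizable problem we take $x^*=\mu_{\theta^*}(s)$, so that $\|x^*-x\|\le2$.

**Lemma A.1.** *Suppose that, for some $w>0$ and all $s$ and $\theta$, the mean direction satisfies*
$$\langle G,x^*-x\rangle\ge w(\Delta-3\varepsilon/4),\tag{3}$$
*where $G$ is averaged over the scale if the scale is random. Then $\alpha=1/\sqrt{kn}$ and $n\ge16k/(w\varepsilon)^2$ give $\mathbb E\,\ell(\bar\theta)\le\varepsilon$.*

*Proof.* We have $\mathbb E\|g_t\|^2\le\mathbb E\operatorname{tr}(F(s_t)^\top F(s_t))\le k$. Averaging (3) over $s_t$ gives $\mathbb E\langle g_t,\theta^*-\theta_t\rangle\ge w(\mathbb E\ell(\theta_t)-3\varepsilon/4)$. By (2) and the convexity of $\ell$,
$$w\big(\mathbb E\ell(\bar\theta)-3\varepsilon/4\big)\le\sqrt{k/n}\le w\varepsilon/4.\qquad∎$$

**Proof of Theorem 4.3.** Let $w=\varepsilon\Lambda^{3/2}/24$. The assumption on $\sigma$ gives $\sigma\sqrt m\le\min(\varepsilon/4,w\varepsilon/4)$ and $\sigma\sqrt\Lambda\le1$.

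We claim that $\varphi(z)\ge w$ whenever $\Delta\ge\varepsilon/2$. If $z\le\sqrt\Lambda$, then $\varphi(z)\ge\sqrt{\varepsilon/(2\pi)}\ge w$, because $\sqrt\varepsilon\,\Lambda^{3/2}\le2$. If $z>\sqrt\Lambda$, then Lemma 4.2 and the monotonicity of $z^3/(\sigma z+2)$ give
$$\varphi(z)\ge\frac{\Lambda^{3/2}\,\varepsilon/4}{2(\sigma\sqrt\Lambda+2)}\ge w.$$

Lemma 4.1 now gives (3) when $\Delta\ge\varepsilon/2$. When $\Delta<\varepsilon/2$, it gives $\langle G,x^*-x\rangle\ge-w\varepsilon/4$, which also implies (3). For constant $f$, (3) is trivial. Apply Lemma A.1, noting that $16\cdot24^2\le10^4$. ∎

**Proof of Proposition 4.6.** For a supergradient $g$ of $f$ at $x$, we have $f(x+\sigma\xi)\le f(x)+\sigma\langle g,\xi\rangle$. The median is therefore at most $f(x)$.

If the median equals $f(x^*)$, then $G=0$ and $\Delta=0$. Otherwise it is not an atom, so the accepted set has measure $1/2$, and the proof of Lemma 4.1 applies with $z=0$. In both cases (3) holds with $w=\varphi(0)$, since $\varepsilon/4\le3\varphi(0)\varepsilon/4$. Apply Lemma A.1, noting that $32\pi\le101$. ∎

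### A.4 Lower bound for sign learners

We prove both parts of Theorem 4.4 together, taking $\varepsilon_0$ small and the constant in the condition on $m$ large. Put
$$\lambda=400\varepsilon,\qquad k'=\min(d,\lfloor m/2\rfloor)\ge k/3,\qquad q=m-k'\ge m/2 .$$

**Step 1: the problems.** Write actions as $(x,y)\in\mathbb R^{k'}\times\mathbb R^q$, and write $\xi=(\xi_x,\xi_y)$ accordingly. Let $\mu_\theta(s)=(\theta_1,\dots,\theta_{k'},0)$ in every state. Let $T_0$ be uniform on $M=16n^2+50$ states. In case (a), these data fix the learner's scale $\sigma$.

Let $\mathcal V$ be a maximal subset of the unit ball of $\mathbb R^{k'}$ with pairwise distances greater than $1/4$. A volume comparison gives $|\mathcal V|\ge4^{k'}$. Draw $\nu$ uniformly from $\mathcal V$.

Independently, give each state a hidden label. The label consists of a uniform unit vector $v\in\mathbb R^q$ and an independent fair choice between two rewards:
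$$\text{wall: }R=-\tfrac12\big(\lambda\|x-\nu\|+h_v(y)\big),\qquad\text{mask: }R=-\langle v,y\rangle_+ .$$
The function $h_v$ is
$$\text{(a)}\ \ h_v(y)=(\langle v,y\rangle-\sigma t_0)_+,\qquad\text{(b)}\ \ h_v(y)=\max(\eta\|y\|,\langle v,y\rangle),$$
where $t_0>0$ and $\eta\in(0,1)$ are chosen in Step 2. Such functions are familiar test cases in Gaussian concentration; see, e.g., Valettas [2019]. In case (b), $h_v$ is positively homogeneous, so it acts in the same way at every scale.

All these rewards are concave, 1-Lipschitz and maximal at $(\nu,0)$. Every problem in the family is therefore realizable.

Let $Y=\|\xi_y\|$ and $\omega=\langle v,\xi_y\rangle/Y$. For fixed $v$, the variables $Y$ and $\omega$ are independent. For fixed $\xi$ and uniform $v$, the variable $\omega$ has the law in (G7). Define:

| | $\tau(Y)$ | $\zeta(Y)$ | $b$ |
|---|---|---|---|
| (a) | $t_0$ | $0$ | $\mathbb E(Z-t_0)_+$ |
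| (b) | $\eta Y$ | $\eta(Y-\mathbb EY)$ | $\mathbb EY\cdot\mathbb E(\omega-\eta)_+$ |

In a wall state with mean action $(x,0)$ and scale $\sigma$, the advantage satisfies
$$2A/\sigma=u+b-\zeta(Y)-(Y\omega-\tau(Y))_+,\tag{4}$$
where
$$u=-\frac\lambda\sigma\big(\|x+\sigma\xi_x-\nu\|-\mathbb E\|x+\sigma\xi_x-\nu\|\big).$$
In case (b) this holds for every $\sigma>0$. Only $u$ depends on $\nu$, and it is a centered $\lambda$-Lipschitz function of $\xi_x$.

**Step 2: placing the wall.** We choose the parameters and a set $\mathcal G\subset[\sqrt q/2,\infty)$ so that
$$b\ge7\lambda\sqrt\Lambda,\qquad\mathbb P(Y\notin\mathcal G)\le4\varepsilon^6,\tag{5}$$
and, for all $Y\in\mathcal G$,
$$|\zeta(Y)|<b/2,\qquad\frac1Y\,\psi\Big(\frac{\tau(Y)}Y\Big)\le C\Lambda b.\tag{6}$$
For small $\varepsilon$, we have $7\lambda\sqrt\Lambda<\mathbb EZ_+=1/\sqrt{2\pi}$.

*Case (a).* Choose $t_0>0$ such that $b=7\lambda\sqrt\Lambda$. Since $\varepsilon\le b\le\varphi(t_0)$, we have $t_0^2\le2\Lambda$. Restricting the integral that defines $b$ to $[t_0,t_0+\Lambda^{-1/2}]$ gives
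$$b\ge\frac{\varphi(t_0+\Lambda^{-1/2})}{2\Lambda}\ge\frac{e^{-2}\varphi(t_0)}{2\Lambda}.$$

Let $\mathcal G=\{Y:|Y^2-q|\le q/\Lambda\}$. Since $q\ge C\Lambda^3$, (G6) with $r=6\Lambda$ gives (5). On $\mathcal G$ we have $Y\ge\sqrt q/2$ and $(q-3)/Y^2\ge1-2/\Lambda$. Therefore
$$\frac1Y\psi\Big(\frac{t_0}Y\Big)\le2\exp\Big(-\frac{(q-3)t_0^2}{2Y^2}\Big)\le2e^2e^{-t_0^2/2}\le C\Lambda b.$$

*Case (b).* As $\eta$ goes from 0 to 1, $b$ decreases continuously from $1/\sqrt{2\pi}$ to 0. We can thus choose $\eta$ such that $b=7(\lambda+\eta)\sqrt\Lambda$. By (G7),
$$2\varepsilon\le b\le\sqrt q\int_\eta^\infty e^{-qr^2/2}dr\le2e^{-q\eta^2/2},$$
so $\eta^2\le2\Lambda/q$.

Put $\delta=(q\Lambda)^{-1/2}$. Since $q\ge C\Lambda$, we have $\eta+\delta\le1/2$. On $[0,1/2]$, $-(\log\psi)'(r)\le\frac43qr$, and hence
$$\log\frac{\psi(\eta)}{\psi(\eta+\delta)}\le\tfrac43q(\eta+\delta)\delta\le4.$$
Restricting the integral that defines $b$ to $[\eta,\eta+\delta]$ and using $\mathbb EY\ge\sqrt q/2$ gives
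$$b\ge\frac{\sqrt q}2\cdot e^{-4}\psi(\eta)\frac{\delta^2}2=\frac{e^{-4}\psi(\eta)}{4\Lambda\sqrt q}.$$
This proves (6) on $\mathcal G=\{Y\ge\sqrt q/2:\ |\zeta(Y)|<b/2\}$.

By (G6), $\mathbb P(Y<\sqrt q/2)\le2\varepsilon^6$. By (G5), $\mathbb P(|\zeta(Y)|\ge b/2)\le2e^{-49\Lambda/8}\le2\varepsilon^6$. This proves (5).

**Step 3: information in one round.** First consider an auxiliary experiment in which a new label is drawn in every round. Condition on $\nu$, the past, the current state, and the learner's choice of $\theta_t$ and $\sigma_t$. The sign is almost surely nonzero by (G4). Given $\xi$, it is negative with probability
$$p(\xi)=\tfrac12p_{\rm wall}(\xi)+\tfrac12p_{\rm mask}(Y),\qquad p_{\rm mask}(Y)=\mathbb P\big(Y\omega>1/\sqrt{2\pi}\mid Y\big).$$
For $Y\ge\sqrt q/2$, symmetry, (G7) and the Paley–Zygmund inequality give
$$\tfrac12\ge p_{\rm mask}(Y)\ge\tfrac12\mathbb P(q\omega^2>0.64)\ge\frac{0.36^2}{6}>0.02 .$$

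If $Y\in\mathcal G$ and $|u|<b/2$, then $u+b-\zeta(Y)>0$. By (4), $p_{\rm wall}(\xi)=H_Y(u)$, where
$$H_Y(u)=\int_{(\tau(Y)+u+b-\zeta(Y))/Y}^\infty\psi(r)\,dr\le\tfrac12 .$$
The lower limit exceeds $\tau(Y)/Y$, and $\psi$ is nonincreasing on $[0,\infty)$. Thus (6) gives
$$|H_Y(u)-H_Y(0)|\le C\Lambda b\,|u|.\tag{7}$$

Define a reference probability that does not depend on $\nu$:
$$p_0(Y)=\begin{cases}\frac12H_Y(0)+\frac12p_{\rm mask}(Y),&Y\in\mathcal G,\\[2pt] \frac12,&Y\notin\mathcal G.\end{cases}$$
Since $p_0\in[0.01,1/2]$, the Kullback–Leibler divergence between the two Bernoulli laws satisfies
$$\mathrm{kl}(p,p_0)\le\frac{(p-p_0)^2}{p_0(1-p_0)}\le200(p-p_0)^2 .$$
By (G5) and (5), $\mathbb Eu^2\le\lambda^2$ and $\mathbb P(|u|\ge b/2)\le2\varepsilon^6$. Use (7) when $Y\in\mathcal G$ and $|u|<b/2$, and use $|p-p_0|\le1$ otherwise. This gives
$$\mathbb E_\xi\,\mathrm{kl}(p,p_0)\le C(\Lambda^2b^2\lambda^2+\varepsilon^6)\le\kappa,\tag{8}$$
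where $\kappa=C\varepsilon^4\Lambda^3$ in case (a) and $\kappa=C\varepsilon^2\Lambda^3(\varepsilon^2+\Lambda/m)$ in case (b).

**Step 4: the whole interaction.** Let $P_\nu$ be the law of the transcript in the auxiliary experiment, including the learner's own randomness. Let $P_0$ be its law when the signs are drawn using $p_0$. The chain rule and (8) give $\mathrm{KL}(P_\nu\|P_0)\le n\kappa$ for every $\nu$. The mutual information between $\nu$ and the transcript is therefore at most $n\kappa$.

Suppose that $n\le k'/(4\kappa)$, and let $\hat x$ consist of the first $k'$ coordinates of $\hat\theta$. If $\|\hat x-\nu\|\le1/8$, then $\nu$ is the point of $\mathcal V$ nearest to $\hat x$. Fano's inequality [Cover and Thomas, 2006] gives
$$\mathbb P\big(\|\hat x-\nu\|>1/8\big)\ge1-\frac{n\kappa+\log2}{k'\log4}\ge\frac14 .$$

We now return to labels that are drawn once for each state. The two experiments can be coupled so that they agree unless a state is visited twice, which has probability at most $n^2/M\le1/16$. By Hoeffding's inequality, fewer than a third of the states are walls with probability at most $e^{-M/18}\le1/16$.

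Hence, with probability at least $1/8$, we have both $\|\hat x-\nu\|>1/8$ and at least $M/3$ walls. On this event, $\ell(\hat\theta)\ge\frac13\cdot\frac\lambda2\cdot\frac18$. It follows that
$$\mathbb E\,\ell(\hat\theta)\ge\lambda/384>\varepsilon .$$
Some fixed choice of $\nu$ and of the labels therefore has expected loss greater than $\varepsilon$. So every successful learner needs $n>k'/(4\kappa)$, which proves both parts. ∎

### A.5 Approximation factor of CAC

**Upper bound in Theorem 4.7.** As in Shamir [2017], concentration controls the second moment of the update. For each state, $\mathbb E\|F(s)^\top\xi\|^4\le k^2+2k\le3k^2$. By (G5) and the Cauchy–Schwarz inequality, $\mathbb E\|g_t\|^2\le\sqrt{15}\,k\le4k$.

Gaussian integration by parts gives the mean direction in the action space:
$$G_{\rm CAC}=\mathbb E[A_+\xi]/\sigma=\mathbb E[\mathbf 1\{A>0\}\nabla f(x+\sigma\xi)].\tag{9}$$
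For any $x'$, concavity and the Lipschitz property give
$$\langle\nabla f(x+\sigma\xi),x'-x\rangle\ge f(x'+\sigma\xi)-f(x+\sigma\xi)\ge f(x')-f(x)-2\sigma\|\xi\|.$$
Let $\Delta'=f(x^*)-f(x')\ge0$. For nonconstant $f$, (G4) then gives
$$\langle G_{\rm CAC},x'-x\rangle\ge\mathbb P(A>0)(\Delta-\Delta')-2\sigma\sqrt m\ge\tfrac12\Delta-\Delta'-2\sigma\sqrt m.$$
The resulting bound is trivial for constant $f$.

Take $x'=\mu_{\theta'}(s)$, where $\theta'$ minimizes $\ell$. Averaging over states and applying (2) with $D=4k$ yields
$$\tfrac12\mathbb E\ell(\bar\theta)-\min_\Theta\ell-2\sigma\sqrt m\le2\sqrt{k/n}.$$

**Optimality of the factor.** Fix $\eta\in(0,1/4)$. Choose $t_0>0$ with $\Phi(-t_0)\le\eta/2$, and let $b=\mathbb E(Z-t_0)_+$. Choose $\lambda\in(0,1/2]$ with $4\lambda^2/b^2\le\eta/2$, and put $\lambda'=2(1-2\eta)\lambda$. Take $\mu_\theta(s)=(\theta,0)$ and two equally likely states with rewards
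$$R(1,(x,y))=-\lambda|x-1-\eta|-\tfrac12(y-\sigma t_0)_+,\qquad R(2,(x,y))=-\lambda'|x+1+\eta|.$$

In state 1, $A/\sigma=u+\frac b2-\frac12(\xi_2-t_0)_+$, where $u$ is centered and $\mathbb Eu^2\le\lambda^2$. Chebyshev's inequality gives $\mathbb P(A>0)\ge1-\eta$. The derivative of the reward in $x$ equals $\lambda$, except with probability at most $\Phi(-\eta/\sigma)$. By (9), the mean update of $\theta$ in this state is at least $\lambda(1-\eta-2\Phi(-\eta/\sigma))$.

In state 2, put $x_0=\theta+1+\eta\ge\eta$. Then $\mathbb E|x_0+\sigma Z|=x_0+2\sigma\mathbb E(Z-x_0/\sigma)_+$. Thus $A>0$ implies $\xi_1<2\mathbb E(Z-\eta/\sigma)_+$. By (9), the mean update in this state is at least $-\lambda'(\frac12+o(1))$ as $\sigma\to0$, uniformly in $\theta$.

For small $\sigma$, the average of the two updates is therefore at least $\lambda\eta/4$ throughout $\Theta=[-1,1]$. Applying (2) with $\theta'=1$ gives $\mathbb E(1-\bar\theta)\to0$. Hence $\mathbb E\ell(\bar\theta)\to\ell(1)$. The loss is positive on $\Theta$ and independent of $\sigma$, and
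$$\frac{\ell(1)}{\ell(-1)}=\frac{\lambda\eta+\lambda'(2+\eta)}{\lambda(2+\eta)+\lambda'\eta}\longrightarrow2\quad\text{as }\eta\to0.\qquad∎$$

### A.6 Random exploration scales

**Proof of Lemma 5.1.** Let $g$ be a supergradient of $f$ at $x$. Then $\varepsilon/4\le\|g\|\le1$. The function
$$h(y)=f(x)+\langle g,y\rangle-f(x+y)$$
is nonnegative, convex and 2-Lipschitz, with $h(0)=0$. Define
$$u(\sigma)=\mathbb Eh(\sigma\xi)/\sigma,\qquad U(\sigma)=\|g\|+u(\sigma).$$
By convexity $U$ is nondecreasing, and it takes values in $[\varepsilon/4,3\sqrt m]$. Hence $U(\sigma^{(j-1)})>2U(\sigma^{(j)})$ for at most $N/2$ indices $j\in\{1,\dots,N\}$.

Fix any other index. Write $\sigma=\sigma^{(j)}$, $u=u(\sigma)$ and $U=U(\sigma)$, so that $u(\rho\sigma)\le2U$. The variable
$$X=A/\sigma=\langle g,\xi\rangle-h(\sigma\xi)/\sigma+u$$
is centered, and $\mathbb EX^2\le1$ by (G5). We bound $p=\mathbb P(X<0)$ from below.

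*Upper bound on $\mathbb EX_-$.* By Markov's inequality, the closed convex set $K=\{\xi:h(\rho\sigma\xi)\le8\rho\sigma U\}$ has measure at least $3/4$. It contains $B(0,0.6)$, since otherwise it would lie in a half-space of measure at most $\Phi(0.6)<3/4$. Thus $\rho K\supset K+B(0,0.6(\rho-1))$, and (G1) gives $\Psi(\rho K)\ge0.6\rho$.

On $\rho K$ we have $h(\sigma\xi)/\sigma\le8\rho U$. Also, $-\langle g,\xi\rangle\le\rho U$ with probability at least $\Phi(\rho)$. Hence $X_-\le9\rho U$ outside an event of probability at most $e^{-0.18\rho^2}$. The Cauchy–Schwarz inequality gives
$$\mathbb EX_-\le9\rho Up+e^{-0.09\rho^2}.\tag{10}$$

*Lower bound on $\mathbb E|X|$.* If $u\le\|g\|/4$, then $\mathbb E|X|\ge\sqrt{2/\pi}\,\|g\|-2u\ge U/5$.

Otherwise $u\ge U/5$. Let $W=m-\|\xi\|^2$. Gaussian integration by parts and the convexity of $h$ give
$$\mathbb E[XW]=\mathbb E\langle\xi,\nabla h(\sigma\xi)\rangle\ge u\ge U/5.$$
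By (G6), $|W|\le4\rho^2\sqrt m$ outside an event of probability at most $2e^{-\rho^2}$. Moreover, $\mathbb EW^4=12m^2+48m\le(3\sqrt m)^4$. Hölder's inequality yields
$$U/5\le4\rho^2\sqrt m\,\mathbb E|X|+4\sqrt m\,e^{-\rho^2/4}.$$
Since $\rho^2=400\log(m/\varepsilon)$ and $U\ge\varepsilon/4$, the last term is at most $U/10$. In both cases, therefore,
$$\mathbb EX_-=\tfrac12\mathbb E|X|\ge\frac U{80\rho^2\sqrt m}.\tag{11}$$

By the choice of $\rho$, the last term of (10) is at most half of the right-hand side of (11). It follows that $p\ge1/(1440\rho^3\sqrt m)$. Since $z_j\ge0$,
$$\varphi(z_j)\ge\sqrt{2/\pi}\,\Phi(-z_j)=\sqrt{2/\pi}\,p\ge2w_0.$$
This holds for at least half of the indices. ∎

**Proof of Theorem 5.2.** Every scale in the grid satisfies $\sigma\sqrt m\le w_0\varepsilon/4$. Average Lemma 4.1 over the grid. If $\Delta\ge\varepsilon/2$, Lemma 5.1 gives (3) with $w=w_0$. If $\Delta<\varepsilon/2$, the average is at least $-w_0\varepsilon/4$, which again gives (3). Lemma A.1 now proves the first claim.

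For the second claim, the lower bound is Theorem 4.4(b). If $m\ge\varepsilon^{-2}$, the upper bound is Theorem 4.3. If $m<\varepsilon^{-2}$, it is the first claim, since then $\log(m/\varepsilon)\le3\Lambda$. ∎
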